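# The Exact Cost-Delay Constant of Dynamic Cloud Network Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Llorca, Tulino and Molisch showed that a cloud network can operate within $\epsilon$ of minimum cost with average backlog $O(1/\epsilon)$. We determine the best constant in this tradeoff under their assumptions: i.i.d. arrivals with finite fourth moments and a mean interior to the capacity region. The least achievable backlog satisfies $\epsilon Q^*(\epsilon)\to\gamma^2/4$, where $\gamma$ is given by a variational formula in the arrival covariance and the polytope of optimal Lagrange multipliers. The constant is positive exactly when the arrivals fluctuate along a direction in which the multiplier is not unique. The max-weight rule approaches this limit once queue lengths are replaced by suitable prices. The resulting algorithm needs no prior arrival statistics and is stable for all parameter values, but in general each price depends on all queues. We also give closed-form prices that depend on one queue each. They are optimal when the polytope is a segment or a box, and in every network they satisfy a bound that is tight in the worst case. The original linear algorithm can miss the optimal constant by an arbitrarily large factor.

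## I. Introduction

A cloud network carries packets through chains of software functions. It pays for the links that move the packets and for the servers that process them. A controller can save by letting packets wait for cheap resources, and we ask how much waiting a given saving requires.

Feng, Llorca, Tulino and Molisch [1] studied this question through their dynamic cloud network control (DCNC) algorithms. Let the arrivals be i.i.d. with finite fourth moments, and let their mean $\lambda$ be such that $\lambda+\kappa\mathbf 1$ lies in the capacity region for some $\kappa>0$. Their main theorem [1, Theorem 2] bounds the average cost and backlog, with probability 1, by

$$h^*(\lambda)+\frac{NB}{V}\qquad\text{and}\qquad \frac{NB+V[h^*(\lambda+\kappa\mathbf 1)-h^*(\lambda)]}{\kappa}.$$

Here $h^*$ is the minimum cost, $N$ is the number of nodes, $V$ is a control parameter, and $B$ grows quadratically with the capacities. This is an $[O(\epsilon),O(1/\epsilon)]$ tradeoff.

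Smaller orders are known when the underlying linear program has a unique Lagrange multiplier. Uniqueness fails, for example, when demand exactly fills a cheap resource level, and then even one queue can require backlog of order $1/\epsilon$. A guarantee of order $1/\epsilon$ that holds at all rates can therefore be improved only in its constant. To our knowledge, the optimal constant was not known for networks.

Under the assumptions above, our contributions are as follows.

- We prove that the least average backlog at cost gap $\epsilon$ is $(\gamma^2/4+o(1))/\epsilon$, with $\gamma$ defined in (6). The converse covers all causal policies, including centralized ones that know the arrival distribution.
- We design a price-based algorithm, DCNC-P, that approaches this constant in every cloud network. It knows the network but not the arrival statistics, drops no packets, and is stable for all values of its parameters.
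- We give closed-form prices for which the decisions in each slot are local and have the complexity of DCNC-L, the linear algorithm of [1]. They are optimal when the multipliers form a segment or a box. In every network they certify
$$\gamma\le\sum_q\sigma_q\sqrt{\omega_q},$$
where $\sigma_q^2$ is the arrival variance at queue $q$ and $\omega_q$ is the length of the range of its multiplier. Only source queues enter this bound, and it can hold with equality.

The results are asymptotic as $\epsilon\to0$, and we do not bound convergence time. When $\gamma=0$, which holds for almost every rate vector, they give backlog $o(1/\epsilon)$ without identifying its order. The general optimal prices require an $n$-dimensional fixed-point computation, where $n$ is the number of queues, and we make no efficiency claim for it.

Section II discusses earlier work and Section III sets up the problem. Section IV gives the converse, Section V the algorithms, and Section VI their analysis. Section VII compares with DCNC-L, Section VIII treats a distributed implementation, and Section IX concludes. Proofs are in the appendices.

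## II. Related Work

The algorithms of [1] build on backpressure [2] and drift-plus-penalty control [3]. Later work on computing networks addresses mixed-cast traffic [4], deadlines [5], and service graphs [6].

Optimal orders for power-delay tradeoffs were obtained by Berry and Gallager [7] and by Neely [8]. For general networks, Huang and Neely [9] achieve $[O(\epsilon),O(\log^2(1/\epsilon))]$. They assume a unique multiplier and a locally polyhedral dual, and they drop a small fraction of packets. LIFO service [10] and dual learning [11] give related guarantees, also with a unique multiplier. In that case $\gamma=0$, and we do not improve those orders. The closest work on the remaining case is Sukumaran's thesis [12]. It obtains the order $1/\epsilon$ at corners of the cost function, for one server under monotone policies.

Our constant has the form of a value in ergodic singular control. Formula (6) is an analogue of Hynd's max-min formula [13], and the one-dimensional two-barrier problem is classical [14]. Brownian networks with operating costs appear in [15]. For queueing networks in heavy traffic, earlier results include optimality under complete resource pooling [16], convergence of discounted values [17], and ergodic lower bounds [18]. Our problem concerns operating cost strictly inside the capacity region. We assume neither resource pooling nor a unique optimal flow.

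Several ingredients are borrowed. Using the gradient of an approximate value function in max-weight is due to Meyn [19]. Nonlinear maps from queues to prices appear in the mirror backpressure of Kanoria and Qian [20]. Bounding the distance to a set by a drift argument follows Eryilmaz and Srikant [21], and smoothing subsolutions by convolution follows Krylov [22].

## III. Model and Problem Formulation

### A. Cloud Network Model

We use the model of [1] in vector form. A commodity consists of the packets with a given destination, service, and stage in the service chain. Nodes keep one queue per commodity, and finished packets leave at their destination. We index the queues by $q=1,\dots,n$.

Each link and each processor is an *interface*. In every slot an interface selects one of finitely many resource levels $k$, with capacity $C_k$ and cost $w_k\ge0$, where $C_0=w_0=0$. It also pays $e\ge0$ per unit of capacity used.

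An operation of the interface uses $r$ units of capacity to remove one packet from a queue $q$ and place $\xi$ packets in a queue $q'$, or deliver them. Links have $r=\xi=1$. Interfaces may be restricted to certain commodities, and queues that are never used may be omitted.

### B. Queuing Model

An *action* specifies all levels and flow rates. It has cost $h\ge0$, outflow and inflow vectors $b^{\rm out},b^{\rm in}\ge0$, and net outflow $b=b^{\rm out}-b^{\rm in}$. With arrivals $a(t)\ge0$, the backlog satisfies

$$Q(t+1)\le[Q(t)-b^{\rm out}(t)]^++b^{\rm in}(t)+a(t).\tag{1}$$

The inequality arises because missing packets are replaced by null packets, which are paid for but not queued. Deleting the null packets leaves an action of cost at most $h(t)$. Its net outflow $\tilde b(t)$ satisfies $Q(t+1)=Q(t)-\tilde b(t)+a(t)$.

A policy chooses each action from the past, possibly at random. The initial backlog is fixed. We write $\|\cdot\|$ for the $\ell_1$ norm and $|\cdot|$ for the Euclidean norm.

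### C. Problem Formulation

Let $h^*(z)$ be the least cost of a mixture of actions with mean net outflow at least $z$, and let $h^*(z)=\infty$ if there is no such mixture. This is the linear program of [1, Theorem 1]. The function $h^*$ is convex, polyhedral and nondecreasing.

**Standing assumptions.** The vectors $a(t)$ are i.i.d. with finite fourth moments, mean $\lambda$ and covariance $\Sigma$. Also, $h^*(\lambda+\kappa\mathbf 1)<\infty$ for some $\kappa>0$.

Write $h^*=h^*(\lambda)$ and $\sigma_q^2=\Sigma_{qq}$, and define the running averages

$$\bar h_t=\frac1t\sum_{\tau<t}h(\tau),\qquad \bar Q_t=\frac1t\sum_{\tau<t}\|Q(\tau)\|.$$

As in [1], average backlog is the measure of delay. Let $Q^*(\epsilon)$ be the infimum of the numbers $B$ for which some policy achieves, with probability 1 (w.p.1),

$$\limsup_t\bar h_t\le h^*+\epsilon,\qquad\limsup_t\bar Q_t\le B.$$

## IV. Cloud Network Tradeoff Limit

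For a price vector $p\ge0$, let $H(p)$ be the maximum of $p\cdot b-h$ over all actions. By linear programming duality, the set of optimal multipliers is

$$D=\{p\ge0:\ p\cdot\lambda-H(p)=h^*\}=\partial h^*(\lambda).\tag{2}$$

It is a nonempty compact polytope, because $\lambda$ is interior to the domain of $h^*$. Let

$$\ell(v)=\max_{p\in D}p\cdot v.\tag{3}$$

Since $h^*$ is polyhedral, there is $c_0>0$ such that

$$h^*(\lambda+v)\ge h^*+\ell(v),\quad\text{with equality if }|v|\le c_0,\tag{4}$$

$$p\cdot\lambda-H(p)\le h^*-c_0\operatorname{dist}(p,D)\quad\text{for all }p\ge0.\tag{5}$$

To obtain (5), let $v$ have length $c_0$ and point to $p$ from its projection on $D$. Then use $H(p)\ge p\cdot(\lambda+v)-h^*(\lambda+v)$ and (4).

Write $\mathcal L_\Sigma u=\frac12\operatorname{tr}(\Sigma\nabla^2u)$. A *test function* is a function $u\in C^2(\mathbb R^n)$ with $\nabla u\in D$ everywhere. Define

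$$\gamma=\sup_{u\text{ test}}\ \inf_{x\ge0}\big\{\|x\|+\mathcal L_\Sigma u(x)\big\}.\tag{6}$$

Linear test functions show that $\gamma\ge0$.

**Theorem 1.** *The constant $\gamma$ is finite. There is a constant $C$ such that, for every policy and every $V\ge1$,*

$$\liminf_{t\to\infty}\Big(\bar h_t+\frac{\bar Q_t}{V^2}\Big)\ge h^*+\frac\gamma V-\frac C{V^{4/3}}\qquad\text{w.p.1}.$$

*Proof.* See Appendix A. ∎

In (6), $x$ is the backlog in units of $V$ packets, and $Vu(x)$ is a valuation of that backlog. The constraint $\nabla u\in D$ ensures that no action profits from this valuation. The term $\mathcal L_\Sigma u$ is the cost caused by arrival fluctuations.

## V. Price-Based Control Algorithms

### A. The DCNC-P Algorithm

A *reserve function* is a convex $C^1$ function $\Theta$ on $\mathbb R^n$ whose gradient $R=\nabla\Theta$ is bounded and nonnegative. Fix such a function and $V\ge1$, and put $\nu=V^{4/5}$. The algorithm keeps counters $X(t)$, with $X(0)=Q(0)$. In slot $t$ it performs three steps.

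1. Compute the prices
$$\pi(t)=\arg\max_{p\ge0}\Big\{p\cdot X(t)-\frac\nu2|p|^2-V\Theta(p)\Big\}.\tag{7}$$
2. At each interface, find the operation of largest weight $W=(\pi_q-\xi\pi_{q'})/r-e$, where delivered packets have price zero. If $W\le0$, stay idle. Otherwise select a level that maximizes $C_kW-w_k$ and give all its capacity to that operation.
3. Update $X(t+1)=[X(t)-b^{\rm out}(t)]^++b^{\rm in}(t)+a(t)$.

Step 2 is the rule of DCNC-L, which uses $Q(t)/V$ in place of $\pi(t)$. It selects, from a finite set, an action attaining $H(\pi(t))$. By (1), $Q(t)\le X(t)$ at all times.

The optimality conditions for (7) give

$$0\le X-\nu\pi\le VR(\pi).\tag{8}$$

The part $\nu\pi$ supplies the pressure that routes packets, and it is small compared with $V$. The reserve $VR(\pi)$ absorbs arrival fluctuations.

### B. Optimal Reserves

This design takes as input the polytope $D$, a positive definite matrix $S$, and an integer $m\ge1$. Put

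$$\delta=m^{-4},\qquad\alpha=\delta^2,\qquad g(y)=\sum_q\max\{y_q,-my_q\}.$$

Define $Pf(x)=\mathbb Ef(x+\sqrt{\delta\tau}\,\zeta)$, where $\tau$ is exponential with mean 1 and $\zeta\sim\mathcal N(0,S)$ is independent of $\tau$. Iterating from $\varphi=\ell$, solve

$$\varphi(x)=\min_{y\in\mathbb R^n}\{\ell(x-y)+G(y)\},\qquad G=P\big[(1-\alpha)\varphi+\alpha\ell+\delta g\big].\tag{9}$$

With $\Gamma_0=\delta\varphi(0)$, set

$$\Theta(p)=\max_{y:\ g(y)\le\Gamma_0}\Big\{p\cdot\Big(y+\frac{\Gamma_0}m\mathbf 1\Big)-G(y)\Big\}.\tag{10}$$

Appendix C shows that the iteration converges and that (10) is a reserve function.

### C. Local Reserves

For $d\in\mathbb R^n$ and a positive semidefinite matrix $S$, let

$$d_+=\max_q[d_q]^+,\quad d_-=\max_q[-d_q]^+,\quad \omega(d)=d_++d_-,\quad\gamma_S(d)=\sqrt{\frac{d^{\mathsf T}Sd}{\omega(d)}},$$

with $\gamma_S(0)=0$.

Choose disjoint groups of queues $I_1,\dots,I_J$ that cover all $q$ with $\sigma_q>0$. Require that the projection of $D$ on the coordinates $I_j$ lie in a nonnegative segment $[p^j,p^j+d^j]$, and extend $d^j$ by zero outside $I_j$. Groups of size one always qualify.

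In a group with $d=d^j$, select one queue with $d_q=d_+$ if $d_+>0$, and one with $d_q=-d_-$ if $d_->0$. For each selected queue, let $\bar p_q$ be the largest value of $p_q$ on the segment, and set

$$R_q(p_q)=\gamma_S(d)\left[1-\frac{\sqrt{\omega(d)\,[\bar p_q-p_q]^+}}{|d_q|}\right]^+.\tag{11}$$

All other queues have $R_q=0$. Finally, let $\Theta(p)=\sum_q\int_0^{p_q}R_q$.

With this choice, (7) reduces to the scalar equations $\nu\pi_q+VR_q(\pi_q)=X_q$. Each is piecewise linear or quadratic after a change of variable. A node then needs only its own counters and its neighbors' prices.

### D. Unknown Statistics

Let $\mathcal P$ be the finite set of $p$-coordinates of the vertices of the polyhedron $\{(p,y):p\ge0,\ y\ge H(p)\}$. It depends only on the network. Start with $\Theta=0$. At slots $t=2,4,8,\dots$, compute the empirical mean $\bar\lambda$ and covariance $\bar\Sigma$ of the arrivals, and update as follows.

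1. Estimate $D$ by the convex hull of those $p\in\mathcal P$ for which $p\cdot\bar\lambda-H(p)$ is within $t^{-1/3}$ of its maximum over $\mathcal P$.
2. Keep the current $S$ if $\bar\Sigma+m^{-2}I\preceq S\preceq\bar\Sigma+3m^{-2}I$. Otherwise, or if there is none, set $S$ to $\bar\Sigma+2m^{-2}I$ with entries rounded to the nearest multiple of $1/(2nm^2)$.
3. Recompute $\Theta$ from these estimates, leaving the counters unchanged.

We call this *learning DCNC-P*.

## VI. Performance Analysis

### A. Average Cost and Network Stability

For a reserve function $\Theta$ and $p,p'\in D$, define

$$\mathcal B(p',p)=\Theta(p')-\Theta(p)-R(p)\cdot(p'-p),$$

$$\Xi(p,z)=\max_{p'\in D}\{(p'-p)\cdot z-\mathcal B(p',p)\}\ge0.$$

The *value* of $\Theta$ is

$$\Gamma(\Theta)=\limsup_{V\to\infty}\ \max_{p\in D}\Big\{\|R(p)\|+V^2\,\mathbb E\,\Xi\Big(p,\frac{a(0)-\lambda}V\Big)\Big\}.\tag{12}$$

The first term is the reserve held at price $p$. The second measures how much the arrivals move the price.

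**Theorem 2.** *Run DCNC-P with any fixed reserve function $\Theta$.*

*(a) For every $V\ge1$, $\limsup_t\bar Q_t<\infty$ w.p.1.*

*(b) For every $\eta>0$ there is $V_0$, independent of the initial state, such that for $V\ge V_0$,*

$$\limsup_{t\to\infty}\Big(\bar h_t+\frac{\bar Q_t}{V^2}\Big)\le h^*+\frac{\Gamma(\Theta)+\eta}V\qquad\text{w.p.1}.$$

*Proof.* See Appendix B. ∎

Part (a) shows that a wrongly tuned reserve cannot reduce throughput. Our main theorem shows that a correctly tuned one meets the converse.

**Theorem 3.** *Under the standing assumptions, $\gamma=\inf_\Theta\Gamma(\Theta)$ and*

$$\boxed{\ \lim_{\epsilon\to0}\ \epsilon\,Q^*(\epsilon)=\frac{\gamma^2}4.\ }$$

*Learning DCNC-P with the reserves (10) has finite average backlog w.p.1 for all $m$ and $V$. For every $\eta>0$, every sufficiently large $m$, and all $V\ge V_0(m,\eta)$, it achieves w.p.1*

$$\limsup_t\bar h_t\le h^*+\frac{\gamma/2+\eta}V,\qquad\limsup_t\bar Q_t\le\Big(\frac\gamma2+\eta\Big)V.\tag{13}$$

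*The thresholds on $m$ and $V$ depend on the network and the arrival distribution.*

*Proof.* See Appendix C. ∎

### B. Local Reserves and Closed Forms

**Theorem 4.**

*(a) If $S\succeq\Sigma$, the local reserves (11) satisfy $\gamma\le\Gamma(\Theta)\le\sum_j\gamma_S(d^j)$.*

*(b) Suppose that $D$ contains $p+\sum_js_jd^j$ for all $s_j\in[0,1]$, where the vectors $d^j$ have disjoint supports. Then $\gamma\ge\sum_j\gamma_\Sigma(d^j)$.*

*(c) $\gamma>0$ if and only if $d^{\mathsf T}\Sigma d>0$ for some $d\in D-D$.*

*Proof.* See Appendix D. ∎

Let $\omega_q=\max_Dp_q-\min_Dp_q$. Taking groups of size one gives, in every network,

$$\lim_{\epsilon\to0}\epsilon Q^*(\epsilon)\le\frac14\Big(\sum_q\sigma_q\sqrt{\omega_q}\Big)^2.\tag{14}$$

By part (b), equality holds when $D$ is a box. If $D$ is a segment $[p,p+d]$ with $d\ne0$, a single group gives

$$\lim_{\epsilon\to0}\epsilon Q^*(\epsilon)=\frac{d^{\mathsf T}\Sigma d}{4\,\omega(d)}.\tag{15}$$

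In both cases the local reserves with $S=\Sigma$ are asymptotically optimal. For a segment, reserves are needed at no more than two queues, however large the network is.

The learning rule also applies to local reserves when the groups and segments are chosen by a fixed rule from the estimate of $D$. By Appendix C.4, it adds $O(1/m)$ to the bound $\sum_j\gamma_\Sigma(d^j)$.

## VII. Comparison with DCNC-L

Consider isolated nodes, each serving its own demand through one function with $r=1$ and $e=0$. Node $q$ receives $0$ or $2\sigma_q$ packets with equal probability. Its two active levels have capacities $\sigma_q$ and $2\sigma_q$, and costs $c_q\sigma_q$ and $(2c_q+\omega_q)\sigma_q$, where $c_q,\sigma_q,\omega_q>0$. Then $D=\prod_q[c_q,c_q+\omega_q]$, so (14) is tight for any prescribed $\sigma_q$ and $\omega_q$.

Started empty, DCNC-L uses level 1 when $Vc_q<Q_q\le V(c_q+\omega_q)$, level 2 above this interval, and level 0 below it. For large $V$, the backlog after service eventually performs a symmetric random walk on $L=V\omega_q/\sigma_q+O(1)$ consecutive multiples of $\sigma_q$, holding at the two ends.

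The stationary law of this walk is uniform, so levels 0 and 2 are each used with frequency $1/(2L)$. The node's cost gap is therefore $\omega_q\sigma_q/(2L)\sim\sigma_q^2/(2V)$, and its mean backlog is $V(c_q+\omega_q/2)+O(1)$. Summing over the nodes gives the following limits.

| Policy | Cost gap × backlog |
|---|---|
| DCNC-L | $\frac14\big(\sum_q\sigma_q^2\big)\sum_q(2c_q+\omega_q)$ |
| DCNC-L, not counting the standing backlog $Vc_q$ | $\frac14\big(\sum_q\sigma_q^2\big)\sum_q\omega_q$ |
| DCNC-P with local reserves (optimal) | $\frac14\big(\sum_q\sigma_q\sqrt{\omega_q}\big)^2$ |

The ratio of the first entry to the third is unbounded already for one node. Removing the standing backlog, as place-holder methods [9] aim to do, does not close the gap. For two nodes with $(\sigma_q,\omega_q)=(1,s^2)$ and $(s,1)$, the second entry is $(1+s^2)^2/4$, while the optimum is $s^2$.

## VIII. Extension to Delayed Information

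The reserves (10) make each price depend on all counters. Suppose that flooding makes the arrivals known to all nodes within $N$ slots. Every node can then keep an identical copy of the counters, driven by $a(t-N)$, with $a(\tau)=0$ for $\tau<0$.

Induction on (1) gives $Q(t)\le X(t)+\sum_{\tau=t-N}^{t-1}a(\tau)$. The proofs bound the counters themselves, so the average backlog bound increases by at most $N\|\lambda\|$. This does not grow with $V$, and Theorem 3 remains valid.

## IX. Conclusions

For i.i.d. arrivals with finite fourth moments and an interior mean, the $[O(\epsilon),O(1/\epsilon)]$ tradeoff of [1] has optimal constant $\gamma^2/4$. The network enters this constant only through its multiplier polytope. The scheduling rule of DCNC-L approaches it once the map from backlog to price is changed. Maps that act on one queue at a time suffice for segments and boxes, and we leave open how much they lose for general polytopes.

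## Appendix A. Proof of Theorem 1

Throughout the appendices, $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $V$ unless stated. The symbol $\mathbb E_t$ denotes expectation given the history and the action in slot $t$, but not $a(t)$.

We use the martingale strong law [23, Theorem 2.18]: martingale differences $M_t$ satisfy $\sum_{\tau\le t}M_\tau=o(t)$ almost surely on the event $\sum_t\mathbb E_{t-1}[M_t^2]/t^2<\infty$.

Fix a smooth probability density $k$ supported in $[0,1]^n$. For a test function $u$, put $u_r(x)=\int u(x+ry)k(y)\,dy$. Then $\nabla u_r\in D$. The second and third derivatives of $u_r$ are bounded by $C/r$ and $C/r^2$, with $C$ independent of $u$. If $\gamma(u)$ denotes the infimum in (6), then

$$\|x\|+\mathcal L_\Sigma u_r(x)\ge\gamma(u)-nr\qquad(x\ge0).\tag{16}$$

Take $r=V^{-1/3}$ and define

$$L_t=Vu_r\Big(\frac{Q(t)}V\Big),\qquad L_t'=Vu_r\Big(\frac{Q(t)+a(t)-\lambda}V\Big).$$

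We have $u_r(x)-u_r(x')\le\ell(x-x')$. Hence (4) gives

$$h(t)\ge h^*(\tilde b(t))\ge h^*+\ell(\tilde b(t)-\lambda)\ge h^*+L_t'-L_{t+1}.$$

By Taylor's theorem,

$$\mathbb E_t[L_t'-L_t]\ge\frac{\mathcal L_\Sigma u_r(Q(t)/V)}V-\frac C{r^2V^2}.$$

Since $|L_t'-L_t|\le C|a(t)-\lambda|$, the strong law applies. Summing and using (16), we get w.p.1

$$\sum_{\tau<t}\Big(h(\tau)+\frac{\|Q(\tau)\|}{V^2}\Big)\ge tA_u-C\|Q(t)\|-o(t),\qquad A_u=h^*+\frac{\gamma(u)}V-\frac C{V^{4/3}}.\tag{17}$$

Consider a sequence of times $t$ along which $\bar h_t+\bar Q_t/V^2$ is bounded, and fix $\eta\in(0,1)$. Each large $t$ in the sequence admits $t'\in[(1-\eta)t,t]$ at which $\|Q(t')\|$ is bounded independently of $t$. The summands in (17) are nonnegative, so applying (17) at $t'$ shows that the lower limit along the sequence is at least $(1-\eta)A_u$.

Let $\eta\to0$, and take a countable sequence of test functions approaching the supremum in (6). This proves the inequality. Finally, $\gamma<\infty$, because Theorem 2(a), whose proof is independent of this one, provides a policy with finite averages. ∎

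## Appendix B. Proof of Theorem 2

### B.1 From drift to time averages

**Lemma 1.** *Let $Y_t\ge0$, $Z_t$ and $L_t$ be adapted, with $L_t$ integrable and bounded below. Suppose that*

$$Y_{t+1}\ge Y_t-C,\qquad Z_t\ge cY_t-C,\qquad\operatorname{Var}_t(L_{t+1})\le C(1+Y_t^2),$$

*and that $Z_t+\mathbb E_t[L_{t+1}-L_t]\le A$. Then $\limsup_t\frac1t\sum_{\tau<t}Z_\tau\le A$ w.p.1.*

*Proof.* Taking expectations and summing gives $\sum_{\tau<t}\mathbb EY_\tau=O(t)$. Hence $\sum_tY_tt^{-4/3}<\infty$ almost surely, and so $\sum_{\tau\le2t}Y_\tau=O(t^{4/3})$.

Since $Y$ falls by at most $C$ per slot, the last sum is at least $\frac12Y_t\min\{Y_t/(2C),t\}$. Thus $Y_t=O(t^{2/3})$, and therefore $\sum_tY_t^2/t^2<\infty$. Apply the strong law to $L_{t+1}-\mathbb E_tL_{t+1}$ and sum the drift inequality. ∎

We use the lemma with $Y_t=\|X(t)\|$ and $L_t=L(X(t))$, where $|\nabla L(X)|\le C(1+|X|)$. Its constants may depend on $V$. The variance condition follows from the fourth moments of the arrivals.

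### B.2 Stability

Let $\Omega(p)=\frac\nu2|p|^2+V\Theta(p)$. For $X\in\mathbb R^n$, define

$$\Phi(X)=\max_{p\ge0}\{p\cdot X-\Omega(p)\},\qquad U(X)=\max_{p\in D}\{p\cdot X-\Omega(p)\}.$$

By strong convexity the maximizers $\pi(X)$ and $\hat p(X)$ are unique and $1/\nu$-Lipschitz. They are the gradients of $\Phi$ and $U$.

Fix a slot and omit $t$. Let $s=[b^{\rm out}-X]^+$ and $v=b-s-\lambda$. Both are bounded, and the next state is

$$X'=X-v+(a-\lambda).$$

If $s_q>0$, then $X_q\le C$, so (8) gives

$$\pi_q\le C/\nu\quad\text{whenever }s_q>0.\tag{18}$$

We also have $\pi\cdot b\ge H(\pi)\ge\pi\cdot(\lambda+\kappa\mathbf 1)-h^*(\lambda+\kappa\mathbf 1)$. Therefore

$$\mathbb E_t\Phi(X')-\Phi(X)\le-\pi\cdot v+C/\nu\le C-\kappa\|\pi\|.$$

By (8), $\|X\|\le\nu\|\pi\|+CV$. Lemma 1 now proves part (a).

### B.3 Distance from the optimal prices

Let $\Psi=\Phi-U\ge0$ and $\Delta=\operatorname{dist}(\pi,D)$. The gradient $\nabla\Psi=\pi-\hat p$ is $2/\nu$-Lipschitz. Since $\Psi$ is nonnegative on $\mathbb R^n$, this implies

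$$|\pi-\hat p|^2\le4\Psi/\nu.\tag{19}$$

In particular $\sqrt\Psi$ is $\nu^{-1/2}$-Lipschitz. Let $p'$ be the projection of $\pi$ on $D$. Using $p'$ in the definition of $U$, together with (8), gives

$$\Psi\le\Omega(p')-\Omega(\pi)-(p'-\pi)\cdot X\le\frac\nu2\Delta^2+CV\Delta.\tag{20}$$

The chosen action attains $H(\pi)$, while $\hat p\cdot b-h\le H(\hat p)$. By (2), (5) and (18),

$$-\nabla\Psi\cdot v\le[\pi\cdot\lambda-H(\pi)]-[\hat p\cdot\lambda-H(\hat p)]+\pi\cdot s\le-c_0\Delta+C/\nu.\tag{21}$$

Define $F=\int_0^\Psi\min\{z/\nu,1\}\,dz$ and $j=\min\{\Psi/\nu,1\}$, so that $\nabla F=j\nabla\Psi$. By (19), the local Lipschitz constant of $\nabla F$ is at most $6j/\nu$. The Lipschitz bound on $\sqrt\Psi$ gives $j(X+y)\le2j(X)+2|y|^2/\nu^2$. Integrating along the segment from $X$ to $X+y$,

$$F(X+y)\le F(X)+j\nabla\Psi\cdot y+\frac{6j}\nu|y|^2+\frac6{\nu^3}|y|^4.$$

With (21), the drift of $F$ is thus at most $j(-c_0\Delta+C/\nu)+C/\nu^3$.

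If $c_0\Delta/2\ge C/\nu$, half of the negative term absorbs $Cj/\nu$. Otherwise (20) gives $j\le CV/\nu^2$. In both cases,

$$\mathbb E_tF(X')-F(X)\le-\frac{c_0}2j\Delta+\frac{CV}{\nu^3}.\tag{22}$$

### B.4 Drift near the optimal prices

Assume that $\Gamma=\Gamma(\Theta)$ is finite, and fix $\eta\in(0,1)$. Let $p^*$ be in the relative interior of $D$. Let $v_E$ be the orthogonal projection of $v$ on the linear span of $D-D$. Put

$$\tilde U(X)=U(X)-\eta p^*\cdot X,\qquad Z=(1-\eta)(h-h^*)+\|X\|/V^2.$$

Call a state *good* if $\Psi<\beta\nu$. We show that, for small enough $\beta\in(0,1)$ and all large $V$, every good state satisfies

$$Z+\mathbb E_t\tilde U(X')-\tilde U(X)\le(\Gamma+2\eta)/V.\tag{23}$$

*The service step.* Fix $\eta'>0$. We claim that, for small $\beta$ and large $V$, each good state admits $p\in D$ with

$$|p-\hat p|\le\eta',\qquad h=h^*+p\cdot v.\tag{24}$$

Suppose not, and take a sequence of violations with $\beta\to0$ and $V\to\infty$. Along a subsequence, the action and the set $\{q:s_q>0\}$ are constant, and $\hat p\to p\in D$. By (19), $\pi\to p$ as well, so the action attains $H(p)$. By (18), $p\cdot s=0$. Hence $h=p\cdot b-H(p)=h^*+p\cdot v$, a contradiction.

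The function $U(X)-p^*\cdot X$ depends only on the projection of $X$ on the span of $D-D$. Consequently

$$U(X-v)\le U(X)-\hat p\cdot v+|v_E|^2/(2\nu).$$

Combining this with (24) gives

$$h-h^*+U(X-v)-U(X)\le(\eta'+C/\nu)|v_E|.$$

On the other hand, $h\ge h^*(b-s)$. By (4) and the choice of $p^*$,

$$h-h^*-p^*\cdot v\ge\ell(v)-p^*\cdot v\ge c|v_E|.$$

Choose $\eta'$ and $V$ so that $\eta'+C/\nu\le c\eta$. The last two inequalities then yield

$$(1-\eta)(h-h^*)+\tilde U(X-v)-\tilde U(X)\le0.\tag{25}$$

*The arrival step.* Put $Y=X-v$ and $\tilde p=\hat p(Y)$. First-order optimality of $\tilde p$ gives, for every $p'\in D$,

$$p'\cdot Y-\Omega(p')\le U(Y)-V\mathcal B(p',\tilde p).$$

Hence $U(Y+z)\le U(Y)+\tilde p\cdot z+V\Xi(\tilde p,z/V)$. Take $z=a-\lambda$, which has mean zero. For large $V$, (12) gives

$$\mathbb E_t\tilde U(X')-\tilde U(Y)\le\big(\Gamma+\eta-\|R(\tilde p)\|\big)/V.\tag{26}$$

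By (19), $|\pi-\tilde p|\le2\sqrt\beta+C/\nu$. The map $R$ is uniformly continuous near $D$, and $\nu/V\to0$. So for small $\beta$ and large $V$, (8) gives

$$\|X\|/V\le\|R(\tilde p)\|+\eta.\tag{27}$$

Adding (25), (26), and (27) divided by $V$ proves (23).

### B.5 Combining the bounds

In any state the left side of (23) is at most $C(1+\Delta)$. This follows from (8) and the fact that $\tilde U$ is Lipschitz uniformly in $V$.

In a state that is not good, $j\ge\beta$, and (20) gives $\Delta\ge c\beta\nu/V$. Thus $(V/\nu)j\Delta\ge c_\beta(1+\Delta)$ for some $c_\beta>0$.

Set $L=\tilde U+K(V/\nu)F$. Choose $K$, independently of $V$, so large that the negative term in (22) cancels $C(1+\Delta)$ in these states. Since $V^2/\nu^4=V^{-6/5}$, every state satisfies

$$Z+\mathbb E_tL(X')-L(X)\le\frac{\Gamma+2\eta}V+\frac{CK}{V^{6/5}}\le\frac{\Gamma+3\eta}V$$

for large $V$.

On $X\ge0$, $L$ is bounded below, because $\tilde U(X)\ge(1-\eta)p^*\cdot X-\Omega(p^*)$. Lemma 1 and $Q\le X$ give

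$$\limsup_t\Big(\bar h_t-h^*+\frac{\bar Q_t}{V^2}\Big)\le\frac{\Gamma+3\eta}{(1-\eta)V}\qquad\text{w.p.1}.$$

As $\eta$ is arbitrary, part (b) follows. ∎

## Appendix C. Proof of Theorem 3

### C.1 The design is well defined

For Lipschitz $f$, the function $Pf$ is $C^2$, its Hessian is Hölder continuous with exponent $1/2$, and

$$\delta\mathcal L_SPf=Pf-f.\tag{28}$$

To see this, let $f_\tau(x)=\mathbb Ef(x+\sqrt{\delta\tau}\,\zeta)$ for fixed $\tau$. Its second and third derivatives are $O(\tau^{-1/2})$ and $O(\tau^{-1})$, so its Hessian has Hölder constant $O(\tau^{-3/4})$. The Hessian bound and the Hölder constant are both integrable against $e^{-\tau}$. Integrating $\partial_\tau f_\tau=\delta\mathcal L_Sf_\tau$ by parts gives (28).

Let $\mathcal C$ be the set of convex functions $\varphi$ such that $\varphi-\ell$ is bounded and $\varphi(x)-\varphi(x')\le\ell(x-x')$ for all $x,x'$. It contains $\ell$ and is complete in the uniform distance.

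For $\varphi\in\mathcal C$, write $\chi=(1-\alpha)\varphi+\alpha\ell$, so that $G=P(\chi+\delta g)$. Jensen's inequality gives

$$G\ge\chi+\delta g\ge\ell+\delta g-\text{const}.\tag{29}$$

By (29) and subadditivity of $\ell$, the minimum in (9) is attained and lies between $\ell-\text{const}$ and $\ell+G(0)$. The map in (9) therefore sends $\mathcal C$ into itself. It contracts by the factor $1-\alpha$, so the iteration converges to a fixed point $\varphi\le G$.

Call $y$ a *contact point* if $\varphi(y)=G(y)$. Every minimizer in (9) is one, because

$$\varphi(x)=\ell(x-y)+G(y)\ge\ell(x-y)+\varphi(y)\ge\varphi(x).$$

By (28),

$$\delta(\mathcal L_SG+g)=G-\chi\ge\alpha(\varphi-\ell),\tag{30}$$

with equality at contact points. Since $\varphi-\ell\le\varphi(0)$ and $\alpha\varphi(0)=\delta\Gamma_0$, contact points satisfy

$$\mathcal L_SG(y)+g(y)\le\Gamma_0.\tag{31}$$

As $G$ is convex, they also satisfy $\|y\|\le g(y)\le\Gamma_0$.

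The function $G$ is strictly convex. Indeed, $P$ has a positive density, so if $G$ were affine on a segment, then $\chi+\delta g$ would be affine on every translate of that segment. Then $g$ would be affine there too, which fails for the translate centered at the origin.

The maximizer $y_p$ in (10) is therefore unique. So $\Theta$ is $C^1$, and its gradient $R(p)=y_p+(\Gamma_0/m)\mathbf 1$ is bounded and nonnegative.

### C.2 The value of the design

Assume from now on that $\Sigma\preceq S\preceq\Sigma+3m^{-2}I$.

Let $p\in D$. By (29), $p\cdot y-G(y)$ has a maximizer $y$ over all of $\mathbb R^n$. It is a contact point, since for every $y'$,

$$\ell(y-y')+G(y')\ge p\cdot(y-y')+G(y')\ge G(y).$$

By (31) it is feasible in (10). Hence it equals $y_p$, and $\nabla G(y_p)=p$.

For $p'\in D$, it follows that

$$\mathcal B(p',p)=\max_y\{p'\cdot y-G(y)\}+G(y_p)-p'\cdot y_p.$$

Using $y=y_p+z$ in this maximum gives

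$$\Xi(p,z)\le G(y_p+z)-G(y_p)-p\cdot z\le\tfrac12z^{\mathsf T}\nabla^2G(y_p)z+C_m|z|^{5/2}.$$

Also $\|R(p)\|\le g(y_p)+n\Gamma_0/m$, and $\mathcal L_\Sigma G\le\mathcal L_SG$ by convexity. By (31),

$$\Gamma(\Theta)\le(1+n/m)\Gamma_0.\tag{32}$$

### C.3 A matching test function

In this subsection $C$ does not depend on $m$. For any $x$ we have $\varphi(x)=\ell(x-y)+\varphi(y)$ with $\|y\|\le\Gamma_0$. Both $\ell$ and $\varphi$ are $C$-Lipschitz, so $\varphi-\ell\ge\varphi(0)-C\Gamma_0$ everywhere. Then (30) gives

$$\mathcal L_SG+g\ge(1-C\delta)\Gamma_0.$$

Put $u=P\chi=G-\delta Pg$. Its gradient lies in $D$. Applying (28) to $g$ yields

$$\mathcal L_Su+Pg\ge(1-C\delta)\Gamma_0.$$

For $x\ge0$, we have $Pg(x)\le\|x\|+Cm\sqrt\delta=\|x\|+C/m$.

Now smooth $u$ as in Appendix A, with $r=1/m$. The smoothing loses at most $n/m$. The Hessian of $u_r$ is at most $Cm$, so replacing $S$ by $\Sigma$ loses at most $C/m$. Thus $\gamma\ge(1-C\delta)\Gamma_0-C/m$. With (32), for large $m$,

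$$\Gamma(\Theta)\le\gamma+C/m.\tag{33}$$

Theorems 1 and 2 imply $\Gamma(\Theta)\ge\gamma$ for every reserve function. Hence $\gamma=\inf_\Theta\Gamma(\Theta)$.

### C.4 Learning

Since $D$ is bounded, it is the convex hull of the points of $\mathcal P$ that maximize $p\cdot\lambda-H(p)$. By the law of the iterated logarithm, $|\bar\lambda-\lambda|=o(t^{-1/3})$ almost surely. The estimate of $D$ is therefore eventually exact.

Since $\bar\Sigma\to\Sigma$ and rounding changes a matrix by at most $1/(4m^2)$ in spectral norm, $S$ is reset only finitely often. Its final value satisfies $\Sigma\preceq S\preceq\Sigma+3m^{-2}I$. For given $m$, only finitely many rounded matrices do so. One threshold $V_0$ in Theorem 2 thus serves all possible final designs.

For each $k$, consider the process that stops updating $\Theta$ at slot $2^k$. Conditionally on the history at that slot, Theorem 2 applies to it. Almost surely, the learning process coincides with one of these countably many processes, and that process uses a final design as above. So learning DCNC-P is stable for all $m$ and $V$.

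By (33), for any $\eta>0$, all large $m$, and then all large $V$,

$$\limsup_t\Big(\bar h_t+\frac{\bar Q_t}{V^2}\Big)\le h^*+\frac{\gamma+\eta}V\qquad\text{w.p.1}.\tag{34}$$

The same argument applies to local reserves, using Theorem 4(a) and $\gamma_S(d)\le\gamma_\Sigma(d)+O(1/m)$.

### C.5 Separating cost and backlog

Take $\eta<1/4$ in (34). On a sample path, let $(E,B)$ be any limit point of $\big(V(\bar h_t-h^*),\ \bar Q_t/V\big)$. Then $E+B\le\gamma+\eta$.

For $\theta=1\pm\sqrt\eta$ and large $V$, Theorem 1 with $V/\theta$ in place of $V$ gives $E+\theta^2B\ge\theta\gamma-\eta$. Subtracting,

$$(\theta^2-1)B\ge(\theta-1)\gamma-2\eta.$$

The two choices of $\theta$ show that $|B-\gamma/2|\le C\sqrt\eta$. Hence $E\le\gamma/2+C\sqrt\eta$. After renaming $\eta$, this is (13).

Taking $V=(\gamma/2+\eta)/\epsilon$ in (13) gives $\limsup_{\epsilon\to0}\epsilon Q^*(\epsilon)\le(\gamma/2+\eta)^2$ for every $\eta>0$. If $\gamma=0$, this finishes the proof. If $\gamma>0$, Theorem 1 with $V=\gamma/(2\epsilon)$ gives

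$$Q^*(\epsilon)\ge\gamma V-\epsilon V^2-CV^{2/3}=\frac{\gamma^2}{4\epsilon}-O(\epsilon^{-2/3}).\qquad∎$$

## Appendix D. Proof of Theorem 4

Fix $d$ with $\sigma^2=d^{\mathsf T}Sd>0$, and write $\omega=\omega(d)$ and $\gamma'=\sigma/\sqrt\omega$. Define

$$\theta(w)=\frac{[w]^+}{d_+}+\frac{[-w]^+}{d_-},$$

omitting any term whose denominator is zero. Then $\|x\|\ge\theta(d\cdot x)$ for $x\ge0$.

On the interval $\mathcal I=[-d_-\gamma',\,d_+\gamma']$, put

$$f(w)=\frac{2(\gamma'-\theta(w))}{\sigma^2},\tag{35}$$

and put $f=0$ elsewhere. Its integral is $\omega\gamma'^2/\sigma^2=1$. Let $F$ be its distribution function.

**Part (a).** Consider one group, with its segment parametrized as $p^j+sd$ for $s\in[0,1]$. Let $w(s)=\sum_qd_qR_q(p^j_q+sd_q)$. Formula (11) gives

$$w(s)=\begin{cases}-d_-\gamma'\big(1-\sqrt{\omega s/d_-}\big),&s<d_-/\omega,\\[2pt] d_+\gamma'\big(1-\sqrt{\omega(1-s)/d_+}\big),&s>d_-/\omega,\end{cases}$$

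and $w(d_-/\omega)=0$. At most one of the group's reserves is nonzero at any $s$, so their sum is $\theta(w(s))$. Differentiation shows that $w$ is the inverse of $F$ on $\mathcal I$.

The group's contribution to $\mathcal B$ is $\int_s^{s'}(w(y)-w(s))\,dy$. Because $\Theta$ is separable, $\Xi(p,z)$ is at most a sum over groups whenever $z$ is supported on the groups. This holds almost surely for $z=(a-\lambda)/V$. With $x=d\cdot z$ and $w=w(s)$, the term of our group is

$$\max_{s'\in[0,1]}\Big\{(s'-s)x-\int_s^{s'}(w(y)-w)\,dy\Big\}=\int_0^x\big(F(w+y)-F(w)\big)\,dy.$$

The equality holds because the maximizer is $s'=F(w+x)$.

For $w\in\mathcal I$ we have $f(w+y)\le f(w)+C|y|$, so this term is at most $f(w)x^2/2+C|x|^3$. The group therefore contributes to (12) at most

$$\theta(w)+\tfrac12f(w)\,d^{\mathsf T}\Sigma d\le\gamma',$$

by (35) and $\Sigma\preceq S$. A group with $d^{\mathsf T}Sd=0$ has no reserve and has $x=0$ almost surely, so it contributes zero. Summing over groups proves the upper bound. The inequality $\gamma\le\Gamma(\Theta)$ was shown in Appendix C.3.

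**Part (b).** Take $S=\Sigma$, discard the vectors with $\gamma_\Sigma(d^j)=0$, and fix $\eta\in(0,1)$. Let $f_j$ and $\theta_j$ be the functions above for $d^j$.

Choose a continuous probability density that dominates $(1-\eta)f_j$. Let $\psi_j$ be a primitive of its distribution function, so that $0\le\psi_j'\le1$. Then

$$u(x)=p\cdot x+\sum_j\psi_j(d^j\cdot x)$$

is a test function. Since the supports are disjoint, for $x\ge0$ and $w_j=d^j\cdot x$ we have

$$\|x\|+\mathcal L_\Sigma u(x)\ge\sum_j\Big(\theta_j(w_j)+(1-\eta)\big[\gamma_\Sigma(d^j)-\theta_j(w_j)\big]^+\Big)\ge(1-\eta)\sum_j\gamma_\Sigma(d^j).$$

Let $\eta\to0$.

**Part (c).** If $d^{\mathsf T}\Sigma d>0$ for some $d\in D-D$, then part (b) gives $\gamma>0$. Otherwise $\Sigma p$ is constant on $D$. For every test function, $\Sigma\nabla u$ is then constant, so $\mathcal L_\Sigma u=0$. Taking $x=0$ in (6) gives $\gamma=0$. ∎
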